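\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\High}{\mathsf{High}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{Quantum $k$ nearest neighbors from amplitude estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum $k$ nearest neighbors (Q$k$NN) algorithm of Basheer, Afham and Goyal is designed to select, from $M$ train states, the $k$ with the largest fidelity to a test state. Its stated cost at precision $\epsilon$ is $O(\sqrt{kM}/\epsilon)$ calls to the state preparation circuits, with logarithmically many qubits. Here we give a short and complete proof of this bound, for every $k$ and with no assumption on the spacing of the fidelities. The algorithm repeatedly exchanges a poor member of a candidate set for a good non-member, and the proof counts the misplaced indices. The only result we import is the error bound for amplitude estimation. The same proof covers the dot product.
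\end{abstract}

\section{Introduction}

The $k$ nearest neighbors ($k$NN) rule~\cite{CH} labels a test point by a vote among the $k$ labelled points most similar to it. It is a natural target for quantum machine learning. Finding the neighbors is a search problem, and when the points are quantum states their similarity can be estimated without tomography.

Basheer, Afham and Goyal~\cite{BAG} proposed a quantum version based on fidelity, with a cost of $O(\sqrt{kM}/\epsilon)$ state preparations. They write the fidelities into a register using the Swap test, analog-to-digital conversion~\cite{MKF} and quantum arithmetic, and then invoke quantum $k$ maxima finding~\cite{DHHM}. Their analysis treats the output of phase estimation as one fixed bit string for each index. In general it is a superposition, with constant weight on inaccurate strings. The theorem of~\cite{DHHM} needs a fixed table, so it does not apply as it stands.

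In this article, we prove the bounds of~\cite{BAG} directly. We allow each comparison to be slightly inaccurate, and occasionally wrong. An inaccuracy is absorbed by moving a threshold a little, and a wrong exchange is undone by later ones.

Among previous works, the closest for general $k$ is that of Gao, Ji and Wang~\cite{GJW}. They define the output condition we use, under the name strong approximate minimum index set, and achieve it with extra logarithmic factors. Their proof combines generalized minimum finding~\cite{AGGW}, quantum counting and a coupon collector argument. For selecting a single index, Bae~\cite{Bae} removed the logarithms, and our Lemma~\ref{lem:high} is in substance a special case of his Theorem~2.2. He works with an arbitrary estimator of fixed accuracy and attains the optimal error constant, by validating stored estimates with polynomial filters. Related results for ground states appear in~\cite{JW,JSWW}.

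We borrow several ideas. The recursion in Section~\ref{sec:sampler} is due to H{\o}yer, Mosca and de Wolf~\cite{HMW}. Lowering the rank of a threshold in stages goes back to D\"urr and H{\o}yer~\cite{DH}, and Bae combines it with the same recursion. Correcting errors in phases of halving length is the method of Buhrman, Newman, R\"ohrig and de Wolf~\cite{BNRW} for noisy Boolean inputs. Dividing accuracy and confidence into summable shares is familiar from median elimination~\cite{EMM}.

Two things distinguish the present proof. The first is the exchange argument of Section~\ref{sec:exchange}, which passes from one index to $k$ indices with no counting subroutine and no logarithmic loss. The second is that the threshold may drift, which replaces the validation machinery of~\cite{Bae} by the few lines of Section~\ref{sec:high}. We use no analog-to-digital conversion, quantum arithmetic beyond comparisons, singular value transformation or minimum finding theorem. We know of no earlier complete proof of the bound for all $k$ without logarithmic factors.

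Section~\ref{sec:background} gives the background. Section~\ref{sec:fidelity} presents the algorithm and proves it correct, and Section~\ref{sec:dot} adapts it to the dot product. Section~\ref{sec:complexity} counts calls, gates and qubits. Applications and conclusions follow in Sections~\ref{sec:applications} and~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

\subsection{The $k$NN problem for quantum states}

Let $N=2^n$, $M=2^m$ and $1\le k<M$. As in~\cite{BAG}, the $n$-qubit test state and train states are given by circuits
\[
\mathcal V\ket{0}=\ket{\psi},\qquad
\mathcal W\ket{j}\ket{0}=\ket{j}\ket{\phi_j}\quad(0\le j<M).
\]
A \emph{call} is one use of $\mathcal V$, $\mathcal W$ or an inverse, possibly controlled. A \emph{gate} is any other one- or two-qubit unitary. Qubits may be measured and reset between subroutines, and classical control is not counted.

Put $F_j=|\langle\psi|\phi_j\rangle|^2$. A set $A$ of $k$ indices is a set of \emph{$k$ nearest neighbors at precision $\epsilon$} if
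\begin{equation}\label{eq:goal}
F_i\ge F_j-\epsilon\qquad\text{for all } i\in A,\ j\notin A .
\end{equation}
Equivalently, $A$ indexes $k$ largest entries of some table that is entrywise within $\epsilon/2$ of $F$. This is what comparing fidelities at finite precision provides. If the $k$th and $(k+1)$th largest fidelities differ by more than $\epsilon$, then $A$ is the exact set of nearest neighbors.

\subsection{Amplitude estimation}\label{sec:est}

Let $B$ be a circuit with $B\ket j\ket0=\ket j\ket{\beta_j}$. Let $P$ project onto the accepting outcomes of the second register, and put $p_j=\bra{\beta_j}P\ket{\beta_j}$. For a power of two $R$, amplitude estimation prepares $\ket{\beta_j}$ and applies phase estimation, with $\log_2R$ phase qubits, to the operator $(2\ket{\beta_j}\bra{\beta_j}-I)(I-2P)$. It reads the outcome $y\in\{0,\dots,R-1\}$ as the estimate $\tilde p=\sin^2(\pi y/R)$.

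\begin{theorem}[{\cite[Theorem 12]{BHMT}}]\label{thm:ae}
For every integer $c\ge2$, with probability at least $1-\frac1{2(c-1)}$,
\[
|\tilde p-p_j|\le \frac{2\pi c\sqrt{p_j(1-p_j)}}{R}+\frac{\pi^2c^2}{R^2}.
\]
\end{theorem}

For $\eta,\delta\in(0,1]$, take $c=\lceil1/\delta\rceil+1$ and the least power of two $R\ge2\pi c/\eta$. Then $R=O(1/(\eta\delta))$, and the estimate is within $\eta$ of $p_j$ except with probability $\delta$. We call this circuit $\Est(\eta,\delta)$. It can be run on a superposition of indices, because $B(I\otimes\ket0\bra0)B^\dagger=\sum_j\ket j\bra j\otimes\ket{\beta_j}\bra{\beta_j}$.

For the fidelity we take $B=(I\otimes\mathcal V^\dagger)\mathcal W$ and $P=\ket0\bra0$, so that $p_j=F_j$.

\section{Quantum $k$ nearest neighbors algorithm using fidelity}\label{sec:fidelity}

The following is the main result of~\cite{BAG}, stated there in the section on complexity. Our gate count has $\log N$ where theirs has $\log^2N$.

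\begin{theorem}\label{thm:main}
For $0<\epsilon\le1$, there is a quantum algorithm that returns a set $A$ of $k$ indices satisfying~\eqref{eq:goal} with probability at least $2/3$. In the worst case it uses
\[
O\big(\sqrt{kM}/\epsilon\big)\ \text{calls},\qquad
O\Big(\sqrt{kM}\,\big(\epsilon^{-1}\log N+k\log M\big)\Big)\ \text{gates},
\]
and $O(\log M+\log N+\log(1/\epsilon))$ qubits.
\end{theorem}

We prove correctness in this section and the resource bounds in Section~\ref{sec:complexity}. Errors are divided among stages using the weights
\[
\lambda_r=\frac1{(r+1)(r+2)},\qquad \sum_{r\ge0}\lambda_r=1 .
\]

\subsection{A summary of the algorithm}

The algorithm needs one subroutine, which finds an index roughly among the best $t$ of a given set. We construct it in Section~\ref{sec:high}.

\begin{lemma}\label{lem:high}
Let $Y$ be a nonempty set of indices, $t\le M$ a power of two, and $\eta,\delta\in(0,1]$. The procedure $\High(Y,t,\eta,\delta)$ returns $j\in Y$ and a number $v$ such that, with probability at least $1-\delta$,
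\[
F_j\ge v-\eta,\qquad\text{and fewer than $t$ indices of $Y$ have fidelity above $v$.}
\]
\end{lemma}

Replacing $P$ by $I-P$ turns $F_j$ into $1-F_j$ and gives the mirror procedure $\Low$. It returns $i\in Y$ and $w$ such that, with probability at least $1-\delta$, we have $F_i\le w+\eta$ and fewer than $t$ indices of $Y$ have fidelity below $w$.

Let $K$ be the least power of two with $K\ge k$. The algorithm is as follows.
\begin{enumerate}
\item Let $A$ be any set of $k$ indices, stored classically.
\item For each \emph{phase} $r=0,1,\dots,\log_2K$, put $t=K/2^r$, $\eta_r=\epsilon\lambda_r/5$ and $\delta_r=\lambda_r/66$, and repeat this \emph{step} $11t$ times:
\begin{enumerate}
\item Compute $(j,v)=\High(A^c,t,\eta_r,\delta_r)$ and $(i,w)=\Low(A,t,\eta_r,\delta_r)$.
\item If $v-w\ge2\eta_r$, replace $i$ by $j$ in $A$.
\end{enumerate}
\item Return $A$, and label $\ket\psi$ by a majority vote over $A$.
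\end{enumerate}

\subsection{Correctness of the exchanges}\label{sec:exchange}

Call a step \emph{sound} if both subroutines meet their guarantees, and \emph{faulty} otherwise. Whatever the current $A$, a step of phase $r$ is faulty with probability at most $2\delta_r$. By Markov's inequality, the phase has $t$ or more faulty steps with probability at most $22\delta_r=\lambda_r/3$. So with probability at least $2/3$, every phase has fewer than its $t$ faulty steps. We assume this from now on.

Let $\tau$ be the $k$th largest fidelity, which the algorithm does not need to know. For $a\ge0$, count the indices that are misplaced by more than $a$:
\[
D(a)=\#\{j\notin A: F_j>\tau+a\}+\#\{i\in A: F_i<\tau-a\}.
\]
Put $a_0=\epsilon/10$ and $a_{r+1}=a_r+2\eta_r$, so that $\eta_r\le a_r\le\epsilon/2$ for all $r$. We make three observations about a step of phase $r$.

\begin{enumerate}
\item \emph{A faulty step raises $D(a)$ by at most $2$.} It moves at most two indices.

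\item \emph{A sound step raises neither term of $D(a)$.} If it exchanges, then $F_j\ge v-\eta_r\ge w+\eta_r\ge F_i$.

\item \emph{If $D(a_{r+1})>2(t-1)$, a sound step lowers $D(a_r)$.} One of the two terms of $D(a_{r+1})$ is at least $t$.

Suppose it is the first. Then $v>\tau+a_{r+1}$. At most $k$ fidelities exceed $\tau$, and at least $t$ of these lie outside $A$. Hence $A$ has at least $t$ members with fidelity at most $\tau$, and so $w\le\tau$. The exchange therefore takes place, with
\[
F_j\ge v-\eta_r>\tau+a_r\ge w+\eta_r\ge F_i .
\]
This lowers the first term of $D(a_r)$.

Suppose it is the second. Then $w<\tau-a_{r+1}$. At least $k$ fidelities are $\tau$ or more, and at most $k-t$ of these lie in $A$, so $v\ge\tau$. The exchange takes place with $F_i<\tau-a_r\le F_j$, which lowers the second term of $D(a_r)$.
\end{enumerate}

We claim that phase $r$ starts with $D(a_r)\le8t$ and ends with $D(a_{r+1})\le4(t-1)$. The starting bound holds for $r=0$ because $D(a_0)\le2k$. For later phases it follows from the ending bound of the previous phase, since $t$ halves.

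Let $f<t$ be the number of faulty steps in the phase. If $D(a_{r+1})>2(t-1)$ held before every step, observations 1 and 3 would leave
\[
D(a_r)\le 8t-(11t-f)+2f=3(f-t)<0,
\]
which is impossible. So $D(a_{r+1})\le2(t-1)$ at some moment. By observations 1 and 2, the phase ends with $D(a_{r+1})\le2(t-1)+2f\le4(t-1)$, proving the claim.

The last phase has $t=1$, so it ends with $D(\epsilon/2)=0$. Every fidelity in $A$ is then at least $\tau-\epsilon/2$, and every other one is at most $\tau+\epsilon/2$. This is~\eqref{eq:goal}.

\subsection{On the subroutine $\High$}\label{sec:high}

We build $\High$ from a sampler, constructed in Section~\ref{sec:sampler}.

\begin{lemma}\label{lem:sample}
Let $Y$ be a nonempty set of indices, $1\le T\le2M$, $u\in\mathbb R$ and $\eta\in(0,1]$. The procedure $\Sample(Y,T,u,\eta)$ returns an index of $Y$. If at most $T$ indices of $Y$ have fidelity above $u$, then each $j\in Y$ with $F_j\ge u+\eta$ is returned with probability at least $1/(20T)$.
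\end{lemma}

The procedure $\High(Y,t,\eta,\delta)$ starts with $v=0$ and any $j\in Y$. It runs one \emph{round} for each $s=M,M/2,\dots,t$. Writing $s=2^rt$, $\eta'=\eta\lambda_r/2$ and $\delta'=\delta\lambda_r/2$, the round is:
\begin{enumerate}
\item Draw $q=\lceil40/\delta'\rceil$ indices with $\Sample(Y,2s,v,\eta')$, and estimate the fidelity of each with $\Est(\eta',\delta'/q)$.
\item If the largest estimate exceeds $v$, set $v$ to this estimate and $j$ to its index.
\item In either case, increase $v$ by $\eta'$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Suppose a round begins with fewer than $2s$ indices of $Y$ having fidelity above $v$. This holds for the first round. We show that, except with probability $2\delta'$, all its estimates are accurate to $\eta'$ and it ends with fewer than $s$ such indices.

The estimates are all accurate except with probability $\delta'$. If fewer than $s$ indices of $Y$ have fidelity at least $v+\eta'$, item 3 does the rest. Otherwise, let $H$ consist of $s$ indices of $Y$ with the largest fidelities. By Lemma~\ref{lem:sample}, each draw lies in $H$ with probability at least $s/(40s)=1/40$. So some $h\in H$ is drawn, except with probability $e^{-q/40}\le40/q\le\delta'$. The round then ends with $v\ge F_h$, and only members of $H\setminus\{h\}$ can have fidelity above $v$.

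The failure probabilities $2\delta'$ sum to at most $\delta$. If no round fails, the last one leaves fewer than $t$ indices above $v$. Moreover, $v-F_j$ is initially at most $0$, and each round either raises it by $\eta'$ or resets it to at most $2\eta'$. It therefore ends at most $\sum2\eta'\le\eta$.
\end{proof}

\subsection{Constructing the sampler}\label{sec:sampler}

We use an $m$-qubit index register and some work qubits, all initially zero. Let $\Pi$ project onto the states in which every work qubit is zero.

For $r\ge0$, the \emph{filter} $\Phi_r$ runs $\Est(\eta/3,2^{-r-3})$ without measuring, flips a marker qubit unless $j\in Y$ and the estimate exceeds $u+\eta/2$, and then runs $\Est$ backwards. Let $d_r(j)$ be the probability that $j$ passes this test. Then $\Pi\,\Phi_r\ket j\ket0=d_r(j)\ket j\ket0$, and
\begin{equation}\label{eq:filter}
\begin{aligned}
d_r(j)&\le2^{-r-3}&&\text{if $j\notin Y$ or $F_j\le u$},\\
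d_r(j)&\ge1-2^{-r-3}&&\text{if $j\in Y$ and $F_j\ge u+\eta$}.
\end{aligned}
\end{equation}

Let $U_0$ prepare the uniform superposition of indices and apply $\Phi_0$. Given $U_r$, write
\[
\ket{\chi}=U_r\ket0,\qquad \Pi\ket\chi=\sum_jx_r(j)\ket j\ket0,\qquad \sigma_r=\|\Pi\ket\chi\|^2 ,
\]
and define $U_{r+1}$ as follows.
\begin{enumerate}
\item Apply $U_r$, then $I-2\Pi$, then $U_r(2\ket0\bra0-I)U_r^\dagger=2\ket\chi\bra\chi-I$. The resulting state is $(1-4\sigma_r)\ket\chi+2\Pi\ket\chi$, whose projection under $\Pi$ is $(3-4\sigma_r)\Pi\ket\chi$.
\item Add one new work qubit, and flip it unless all the other work qubits are zero.
\item Apply $\Phi_{r+1}$, reusing the qubits of $\Phi_r$ and enlarging the phase register as needed.
\end{enumerate}
The qubit added in item 2 stops rejected branches from returning to the range of $\Pi$. Thus $x_{r+1}(j)=(3-4\sigma_r)\,d_{r+1}(j)\,x_r(j)$, and so
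\begin{equation}\label{eq:product}
x_r(j)=\frac1{\sqrt M}\prod_{l<r}(3-4\sigma_l)\prod_{l\le r}d_l(j).
\end{equation}
Let $L$ be the least nonnegative integer with $9^LT/M\ge1/4$. The procedure $\Sample$ prepares $U_L\ket0$ and measures the index. It returns the outcome if this lies in $Y$, and a fixed element of $Y$ otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We have $|3-4\sigma_l|\le3$. For all but at most $T$ indices $j$, every $d_l(j)$ is at most $1/8$ by~\eqref{eq:filter}. Hence~\eqref{eq:product} gives
\[
\sigma_r\le\frac{9^rT}{M}+\frac{9^r}{64^{r+1}},
\qquad\text{so}\qquad
\sum_{r<L}\sigma_r\le\frac9{32}+\frac1{55}<\frac3{10}.
\]
Let $j\in Y$ with $F_j\ge u+\eta$. Apply the inequality $\prod(1-z_l)\ge1-\sum z_l$, valid for $z_l\in[0,1]$, to both products in~\eqref{eq:product}:
\[
x_L(j)\ge\frac{3^L}{\sqrt M}\Big(1-\frac43\cdot\frac3{10}\Big)\Big(1-\frac14\Big)=\frac9{20}\cdot\frac{3^L}{\sqrt M}.
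\]
So $j$ is returned with probability at least $x_L(j)^2\ge\frac15\cdot\frac{9^L}M\ge\frac1{20T}$.
\end{proof}

\section{Quantum $k$ nearest neighbors algorithm using dot product}\label{sec:dot}

Section~\ref{sec:fidelity} used only the fact that $F_j$ is the acceptance probability of $B$. For the dot product $X_j=\operatorname{Re}\langle\psi|\phi_j\rangle$, let $B$ be the Hadamard test. It puts an extra qubit in the state $\ket+$, applies $\mathcal V$ or $\mathcal W$ according to the value of that qubit, and applies a Hadamard gate to the qubit. Accepting the outcome $0$ gives
\[
p_j=\tfrac14\big\|\ket\psi+\ket{\phi_j}\big\|^2=\tfrac12(1+X_j).
\]
Running the algorithm at precision $\epsilon/2$ gives Theorem~\ref{thm:main} with $X_j$ in place of $F_j$.

\section{Complexity analysis}\label{sec:complexity}

Say that a procedure \emph{costs} $Z$ if it uses at most $Z$ calls and at most $Z(n+\epsilon km)$ gates. We must show that the algorithm costs $O(\sqrt{kM}/\epsilon)$.

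The set $Y$ is always $A$ or $A^c$, so testing $j\in Y$ takes $O(km)$ gates and costs $O(1/\epsilon)$. The same cost covers $O(m)$ gates on the index register. Every accuracy parameter $\eta$ that occurs is at most $\epsilon$. We also use the convergence of
\begin{equation}\label{eq:sum}
\sum_{r\ge0}2^{-r/2}\lambda_r^{-4}.
\end{equation}

\begin{enumerate}
\item $\Est(\eta,\delta)$ uses $O(R)$ calls and $O(Rn+\log^2R)=O(Rn)$ gates, so it costs $O(1/(\eta\delta))$.

\item The filter $\Phi_r$ has $R=O(2^r/\eta)$. The outcomes $y$ for which $\sin^2(\pi y/R)>u+\eta/2$ form an interval with classically known endpoints, so this test takes $O(\log R)$ gates. The circuit $U_r$ acts on $O(m+n+r+\log(1/\eta))$ qubits, and each reflection or zero test takes a number of gates linear in this. The cost $Z_r$ of $U_r$ therefore satisfies $Z_0=O(1/\eta)$ and $Z_r\le3Z_{r-1}+O(2^r/\eta)$. Hence $\Sample$ costs $O(3^L/\eta)=O(\sqrt{M/T}/\eta)$.

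\item The round of $\High$ with $s=2^rt\le M$ costs
\[
O\bigg(\frac{q\sqrt{M/s}}{\eta'}+\frac{q^2}{\eta'\delta'}\bigg)
=O\bigg(\frac{\sqrt{M/t}}{\eta\delta^3}\,2^{-r/2}\lambda_r^{-4}\bigg).
\]
By~\eqref{eq:sum}, $\High$ and $\Low$ cost $O\big(\sqrt{M/t}/(\eta\delta^3)\big)$.

\item Phase $r$ of the algorithm, with $t=K/2^r$, costs
\[
O\bigg(\frac{t\sqrt{M/t}}{\eta_r\delta_r^3}\bigg)
=O\bigg(\frac{\sqrt{KM}}{\epsilon}\,2^{-r/2}\lambda_r^{-4}\bigg).
\]
By~\eqref{eq:sum} and $K<2k$, the total is $O(\sqrt{kM}/\epsilon)$.
\end{enumerate}

Only one run of $\Sample$ or $\Est$ is held in quantum memory at a time. All phase numbers, round numbers and depths $L$ are at most $m$. So every accuracy parameter is at least $\epsilon/\mathrm{poly}(m)$, and every failure parameter is at least $2^{-O(m)}$. Thus $O(m+n+\log(1/\epsilon))$ qubits suffice. This completes the proof of Theorem~\ref{thm:main}.

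\section{Applications}\label{sec:applications}

Both uses proposed in~\cite{BAG} carry over. In entanglement classification, the train states are labelled by entanglement class. With probability at least $2/3$, the algorithm reproduces the vote of classical $k$NN whenever the $k$th and $(k+1)$th largest fidelities differ by more than $\epsilon$.

In state discrimination, $\ket\psi$ is promised to be one of the train states. If distinct train states have fidelity at most $1-\Delta$, then taking $k=1$ and $\epsilon=\Delta/2$ identifies it with $O(\sqrt M/\Delta)$ calls.

\section{Conclusion}\label{sec:conclusion}

We have derived the $O(\sqrt{kM}/\epsilon)$ bound for Q$k$NN, together with its gate and qubit counts, from amplitude estimation and elementary inequalities. No logarithm appears in the number of calls because the work in both outer loops decays geometrically. That decay pays for the summable shares of accuracy and confidence. The argument applies unchanged to selecting the $k$ largest acceptance probabilities of any indexed family of circuits.

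\begin{thebibliography}{99}

\bibitem{CH} T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inf. Theory} 13:21--27, 1967.

\bibitem{BAG} A.~Basheer, A.~Afham, and S.~K. Goyal. Quantum $k$-nearest neighbors algorithm. arXiv:2003.09187, 2020.

\bibitem{MKF} K.~Mitarai, M.~Kitagawa, and K.~Fujii. Quantum analog-digital conversion. \emph{Phys. Rev. A} 99:012301, 2019.

\bibitem{DHHM} C.~D\"urr, M.~Heiligman, P.~H{\o}yer, and M.~Mhalla. Quantum query complexity of some graph problems. \emph{SIAM J. Comput.} 35:1310--1328, 2006.

\bibitem{GJW} M.~Gao, Z.~Ji, and Q.~Wang. Quantum approximate $k$-minimum finding. arXiv:2412.16586, 2024.

\bibitem{AGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.

\bibitem{Bae} E.~Bae. Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606, 2026.

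\bibitem{JW} S.~Jeffery and F.~Witteveen. Optimal quantum algorithm for ground-state energy estimation with a guiding state. arXiv:2608.24494, 2026.

\bibitem{JSWW} S.~Jeffery, R.~D. Somma, F.~Witteveen, and R.~de Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091, 2026.

\bibitem{HMW} P.~H{\o}yer, M.~Mosca, and R.~de Wolf. Quantum search on bounded-error inputs. In \emph{Proc. ICALP}, 2003. arXiv:quant-ph/0304052.

\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem{BNRW} H.~Buhrman, I.~Newman, H.~R\"ohrig, and R.~de Wolf. Robust polynomials and quantum algorithms. \emph{Theory Comput. Syst.} 40:379--395, 2007.

\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In \emph{Proc. COLT}, 2002.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305:53--74, 2002.

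\end{thebibliography}

\end{document}
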